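# Sequential Monte Carlo Can Be Exponentially Slower than Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) and simulated tempering sample from multimodal distributions by following a path of intermediate distributions. Tempering is known to work when every mode mixes locally and no mode's weight grows by more than a moderate factor $B$ along the path. Lee and Santana-Gijzen conjectured that this bottleneck coefficient, or the total variation of the weights, also governs SMC. In this paper, we disprove the conjecture and determine the correct dependence. We construct geometric paths with $k$ locally mixing modes, bottleneck coefficient at most $8$ and total variation at most $4$, on which SMC needs $2^{\Omega(k/\log k)}$ operations while tempering needs $\mathrm{poly}(k)$. The lower bound covers every black-box algorithm that never moves a particle backward along the path, whatever its weights, resampling rule or schedule. We then introduce the *cascade coefficient* $\Lambda\le kB^{k-1}$ and prove that a number of particles linear in $\Lambda$ suffices. This guarantee needs only local Poincaré inequalities and no lower bound on the mode weights. The exponent $k-1$ is optimal for every $k$.

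## 1 Introduction

Markov chains with local moves can take exponentially long to pass between the modes of a distribution. A standard remedy connects the target to an easy distribution through a path of intermediate ones. SMC [3] and annealed importance sampling [15] carry a population of particles along this path once. Simulated tempering [13] lets a single particle travel along it in both directions.

For tempering, the main obstacle is well understood. A mode that matters at the end of the path should not be much lighter earlier on. If this *bottleneck* is polynomial and each mode mixes quickly, then tempering takes polynomial time [6, 18]. Comparable guarantees for SMC require Markov kernels that move no mass, or very little, between modes [14, 16, 17]. Lee and Santana-Gijzen [10] removed this restriction, at the price of a dependence on the smallest weight of any mode at any level. In their Remark 2, they conjecture that the true complexity depends instead on a bottleneck coefficient or on the total variation of the weights, as it does for tempering.

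In this paper, we resolve that question in three steps. First, we show that the conjecture is false, even when both quantities are absolute constants. The failure is shared by all *forward algorithms*, a class that contains SMC with any likelihood-based resampling rule and temperature schedule. Second, we identify a quantity that does control SMC, the *cascade coefficient*, and prove an error bound in terms of it. Together, these results show that the number of particles needed for $k$ modes scales as $B^{k-1}$. Third, we verify that under the same assumptions, the ability to move a particle backward makes the cost linear in $B$ and independent of $k$.

The mechanism behind the lower bound is a relay. A very light mode receives no particles. It grows by a constant factor and briefly overlaps a second mode. The Markov kernel then spreads the second mode's particles over both, so the second mode is underrepresented when the two separate. That mode grows in turn and passes its deficit to a third. No single mode grows much, yet the missing mass grows exponentially.

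## 2 Preliminaries

**Notation.** A *path* is a sequence of distributions $\pi_t=f_t/Z_t$, $t=0,\dots,n$, with common support. We can sample from $\pi_0$, we normalize $Z_0=1$, and the target is $\pi_n$. We write $\pi(g)=\int g\,d\pi$ and $G_t=d\pi_t/d\pi_{t-1}$. Each level has a Markov kernel $P_t$, reversible for $\pi_t$, with Dirichlet form $\mathcal E_t(g)=\pi_t(g\,(I-P_t)g)$. Running it in continuous time for duration $T$ gives the kernel $K_t=e^{T(P_t-I)}$, which costs $T$ steps in expectation.

**Locally Mixing Paths.** We suppose that
$$\pi_t=\sum_{i=1}^k w_{t,i}\,\pi_{t,i},\qquad w_{t,i}>0 .$$
The *modes* $\pi_{t,i}$ are probability distributions. They may overlap, and the algorithm does not know them.

**Definition 2.1.** For $C,\gamma\ge1$, the path is *$(C,\gamma)$-regular* if, for all $t\ge1$, all $g$ and all $i$,
$$\sum_i w_{t,i}\operatorname{Var}_{\pi_{t,i}}(g)\le C\,\mathcal E_t(g),\tag{1}$$
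$$\pi_{t,i}\le\gamma\,\pi_{t-1,i},\qquad w_{t,i}\pi_{t,i}\le\gamma\,w_{t-1,i}\pi_{t-1,i}.\tag{2}$$

Condition (1) expresses mixing within modes. It holds for Metropolis–Hastings and Glauber dynamics whenever each mode has Poincaré constant at most $C$ [10, Section 3.1]. Condition (2) says that modes correspond across levels. It implies $G_t\le\gamma$.

**The Bottleneck Conjecture.** The *bottleneck coefficient* and the *total variation* of the weights are
$$B=\max_i\prod_{t=1}^n\max\Big\{1,\frac{w_{t,i}}{w_{t-1,i}}\Big\},\qquad V=\sum_{t=1}^n\sum_{i=1}^k|w_{t,i}-w_{t-1,i}|.$$
The first is the reciprocal of the quantity that controls tempering in [18]. In particular, $w_{t,i}\le Bw_{s,i}$ whenever $s\le t$.

Let $w_*=\min_{t,i}w_{t,i}$. Under local log-Sobolev inequalities, [10, Theorem 3] proves that SMC succeeds with a number of particles polynomial in $n,k,\gamma$ and $1/w_*$. The conjecture that $B$ or $V$ can replace $1/w_*$ is stated there informally. We refute the following weak form of it.

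> For some function $F$, SMC attains any fixed accuracy on all $(C,\gamma)$-regular paths at cost $F(B,V)\cdot\mathrm{poly}(n,k,C,\gamma)$.

## 3 Main Results

We begin with the lower bound. We then define the cascade coefficient and show that it controls the error of SMC. Finally, we show that backward moves remove the exponential cost. All proofs are in Appendix A.

### 3.1 A Lower Bound for Forward Algorithms

**Definition 3.1 (Forward algorithm).** A particle is a pair $(t,x)$ of a level and a state. A *forward algorithm* adaptively applies the following operations.

- **Draw:** create a particle $(0,x)$ with $x\sim\pi_0$.
- **Copy:** duplicate a particle.
- **Raise:** increase the level of a particle.
- **Move:** replace $(t,x)$ by $(t,y)$ with $y\sim P_t(x,\cdot)$.

For each particle, the algorithm observes the likelihood ratios $f_s(x)/f_0(x)$ for all $s$. It may process these observations arbitrarily. It outputs the state of one particle, or an estimate of $Z_n$. A *two-way algorithm* may also decrease the level of a particle.

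Forward algorithms include SMC, annealed importance sampling and waste-free SMC [2]. They also include the variants of these methods that choose temperatures, resampling times and run lengths from the observed weights. We do not require unbiasedness.

**Theorem 3.1 (Forward lower bound).** Consider either of the following settings:

- **(a)** $k\ge2$, $\ \bar B\ge8k$, and $N_*=(\bar B/4k)^{k-1}$;
- **(b)** $k=1+m\lceil9\ln(2m)\rceil$ for an integer $m\ge1$, $\ \bar B=8$, and $N_*=2^m$.

Let $1\le N\le N_*/1000$ and $W\ge N$. There are two geometric paths $\pi_t\propto\pi_0\ell^{t/n}$ on a finite space, with $k$ modes and Metropolis–Hastings kernels, that are $(C,e)$-regular and satisfy
$$B\le\bar B,\qquad V\le4,\qquad n=O(k^4\log^2(2W)),\qquad C=\bar Bn .$$
Consider any forward algorithm that makes at most $N$ draws and, in expectation, at most $W$ draws and moves.

1. If it outputs a state, then on one of the paths its law is at total variation distance more than $1/100$ from $\pi_n$.
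2. If it outputs an estimate $\widehat Z$, then on one of the paths $|\widehat Z/Z_n-1|>1/100$ with probability more than $1/3$.

**Remark.** Take setting (b) with $W=2^m$. Then $n$ and $C$ are polynomial in $k$, while $B,V,\gamma$ are constants. Every forward algorithm needs $2^{\Omega(k/\log k)}$ operations, which disproves the conjecture. The paths also satisfy the log-Sobolev assumptions of [10] with polynomial constants (Appendix A.2).

Since $W$ enters only through its logarithm, even exponentially long Markov chain runs do not make up for too few particles.

### 3.2 The Cascade Coefficient

The coefficient $B$ follows one mode along the entire path. A deficit of particles can change modes, so the right quantity must be allowed to do the same.

**Definition 3.2 (Cascade coefficient).** Set $\Lambda_n=1$ and
$$\Lambda_{t-1}=\max\Big\{\Lambda_t,\ \max_i\frac{\min\{1,\Lambda_tw_{t,i}\}}{w_{t-1,i}}\Big\},\qquad t=n,\dots,1 .\tag{3}$$
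The *cascade coefficient* is $\Lambda=\Lambda_0$.

To interpret (3), trace the mass of the target backward along the path. If it is dominated by $\Lambda_t\pi_t$, then at most $\min\{1,\Lambda_tw_{t,i}\}$ of it lies in mode $i$. One level earlier, that mass must be carried by a mode of weight $w_{t-1,i}$.

**Lemma 3.1.** For every sequence of weights,
$$\Lambda\le\min\Big\{\frac1{w_*},\ \ \prod_{t=1}^n\max_i\frac{w_{t,i}}{w_{t-1,i}},\ \ kB^{k-1}\Big\}.$$

### 3.3 An Error Bound for SMC

Let $\eta_n$ and $\widehat Z_n$ be the empirical distribution and the estimate returned by standard SMC (Algorithm 1).

**Theorem 3.2 (Cascade bound).** On a $(C,\gamma)$-regular path, let
$$\varepsilon_0=\frac{n^2\gamma C}{4eT}+(n+1)\sqrt{\frac{e\gamma\Lambda}{N}} .$$
Then $\mathbb E|\widehat Z_n/Z_n-1|\le\varepsilon_0$, and $\mathbb E|\eta_n(g)-\pi_n(g)|\le2\varepsilon_0$ for every $g$ with values in $[0,1]$.

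In particular, both errors are at most $\varepsilon$ if
$$T\ge n^2\gamma C/\varepsilon,\qquad N\ge20(n+1)^2\gamma\Lambda/\varepsilon^2 .$$
The law of a uniformly chosen final particle is then within $\varepsilon$ of $\pi_n$ in total variation.

**Remark.** The mutation time does not depend on the weights or on $k$. The three bounds in Lemma 3.1 give three guarantees on the number of particles.

- The first is linear in $1/w_*$.
- The second gives a true version of the conjecture. SMC is efficient when $\sum_t\max_i\ln(w_{t,i}/w_{t-1,i})$ is logarithmic. Here the maximum over modes is taken separately at each level.
- The third has no dependence on $w_*$. For fixed $k$, it matches Theorem 3.1(a) up to powers of $\log B$, so the exponent $k-1$ cannot be improved by any forward algorithm.

### 3.4 The Effect of Backward Moves

**Theorem 3.3 (Two-way bound).** Let $0<\varepsilon<1$. On a $(C,\gamma)$-regular path, Algorithm 2 outputs a state whose law is within $\varepsilon$ of $\pi_n$ in total variation. It also outputs an estimate with $|\widehat Z_n/Z_n-1|\le\varepsilon$ with probability at least $1-\varepsilon$. Its expected number of operations is
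$$O\big(BC\gamma^2n^6\varepsilon^{-2}\log^2(2n\gamma/\varepsilon)\big).$$

**Remark.** This is the decomposition argument for tempering [6, 12, 18], carried out under Definition 2.1. We include it so that both sides of the separation hold under the same assumptions and the same access model. On the paths of Theorem 3.1(b) with $W=2^m$, its cost is polynomial in $k$.

## 4 Algorithms

Neither algorithm uses the mixture decomposition. Their parameters require only upper bounds on the constants above.

**Algorithm 1: Sequential Monte Carlo**

1. Draw $N$ independent particles from $\pi_0$. Let $\eta_0$ be their empirical distribution, and set $\widehat Z_0=1$.
2. For $t=1,\dots,n$:
   - Set $\widehat Z_t=\widehat Z_{t-1}\,\eta_{t-1}(f_t/f_{t-1})$.
   - Resample $N$ particles independently, with probabilities proportional to $f_t/f_{t-1}$.
   - Apply $K_t$ independently to each particle, and let $\eta_t$ be the new empirical distribution.

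Given estimates $\widehat Z_0,\dots,\widehat Z_\tau$, the *tempering chain* on levels $0,\dots,\tau$ has stationary distribution $\Pi_\tau(t,x)\propto f_t(x)/\widehat Z_t$. With probability $1/3$, it updates $x$ by $P_t$, or by a fresh draw from $\pi_0$ if $t=0$. With probability $1/3$ each, it proposes level $t+1$ or $t-1$ and applies the Metropolis rule. Proposals outside $\{0,\dots,\tau\}$ are rejected.

**Algorithm 2: Tempering with sequential normalization** (as in [6])

1. Set $\widehat Z_0=1$.
2. For $\tau=0,\dots,n$:
   - Run independent continuous-time copies of the tempering chain, each started at level $0$ from $\pi_0$. Keep the final states of the copies that end at level $\tau$.
   - If $\tau<n$, set $\widehat Z_{\tau+1}$ to $\widehat Z_\tau$ times the average of $f_{\tau+1}/f_\tau$ over the kept states.
3. Return $\widehat Z_n$ and the first state kept at level $n$.

The number and length of the runs are given in Appendix A.6.

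## 5 Related Work

SMC samplers were formulated in [3], and their general theory is developed in [4]. Recent complexity bounds for standard and waste-free SMC appear in [9]. For multimodal targets, Schweizer [17] and Mathews and Schmidler [14] analyze kernels that preserve a partition of the space. Paulin, Jasra and Thiery [16] allow limited movement between its parts. The closest work is [10], which treats overlapping mixtures and poses the question studied here. Theorem 3.1 shows that restrictions on movement between modes matter, since such movement is what lets a deficit spread.

Woodard, Schmidler and Huber [18] and Ge, Lee and Risteski [6] prove rapid mixing of tempering by decomposition methods [12]. The lower bounds in [6, 19] rely on a mode that is important for the target but exponentially light earlier on the path. Those examples defeat tempering too. Ours have a constant bottleneck and separate the two kinds of algorithm. Other work avoids bottlenecks through side information, such as samples from the target [8] or warm starts for the modes [11].

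Our upper bound uses the standard martingale decomposition of the unnormalized particle measure [4, 17]. Truncating importance weights is also standard [1], and clipping densities recursively over time appears in reinforcement learning [7]. The additional ingredient here is Lemma A.4, which bounds the mass lost to clipping independently of the mode weights.

## 6 Conclusion and Future Work

A bounded bottleneck suffices for tempering but not for SMC. Along a path with $k$ modes, forward algorithms can be forced to pay for the bottleneck $k-1$ times, and standard SMC never pays for it more often. Backward moves reduce the dependence to a single factor of $B$.

**Extensions.** Theorem 3.1 concerns annealing with given kernels and likelihood evaluations. It does not apply to algorithms that inspect states to learn new proposals or to find modes. It would be interesting to know how few backward moves restore a polynomial bound. We have also not optimized the powers of $n$ and $1/\varepsilon$ in Theorems 3.2 and 3.3.

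## A Omitted Proofs

### A.1 Construction of the Two Paths

We call the two paths instance 0 and instance 1. The construction has four parameters.

| Setting | Stages | Lanes per stage $r$ | Crossing ratio $\kappa$ | Growth $\rho=\bar B/2$ |
|---|---|---|---|---|
| (a) | $m=k-1$ | $1$ | $2m$ | $\bar B/2$ |
| (b) | $m$ | $\lceil9\ln(2m)\rceil$ | $2$ | $4$ |

In both settings, $k=mr+1$ and $\rho\ge2\kappa$. Put $b_j=(\kappa/\rho)^{m-j}/\rho$ for $j\in[m]$. Then
$$\rho b_j=\kappa b_{j+1},\qquad \rho b_m=1,\qquad \sum_j\rho b_j\le2,\qquad b_1\le1/N_* .\tag{4}$$
Let
$$L=\lceil\tfrac12\ln(1000W)\rceil,\qquad D=2L+3,\qquad E=m+(m-1)r^2,\qquad U=(E+1)D .$$
Thus $L\ge4$ and $U\le k^2D$.

**Lanes.** A *lane* is a path graph with one vertex at each height $0,\dots,U$. Its edges carry positive *widths*. There is a reference lane $\star$ of constant width $1$, and a lane $(j,p)$ for each $j\in[m]$ and $p\in[r]$. We call $j$ the *stage* of that lane.

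The width of lane $(j,p)$ is a *nominal width* times $1-\delta$, where $\delta$ is its current *deficit*. Its initial nominal width is $b_j/r$. In instance 0, all initial deficits are zero. In instance 1, the lanes of stage 1 start with deficit $1/2$, and all others start with deficit zero.

Widths change only at $E$ events, placed at heights $D,2D,\dots,ED$. For $j=1,\dots,m$, the events occur in the following order.

1. **Growth.** The nominal widths of all lanes of stage $j$ are multiplied by $\rho$.
2. **Crossings, if $j<m$.** For $p=1,\dots,r$, and within this for $q=1,\dots,r$, lane $(j,r+1-p)$ crosses lane $(j+1,q)$.

At a crossing, the two lanes share their vertex at that height. If their deficits are $\delta$ and $\delta'$ respectively, both deficits become
$$\frac{\kappa\delta+\delta'}{\kappa+1}.$$
By (4), their nominal widths have ratio $\kappa:1$. Hence a crossing preserves their total width, and their outgoing widths have ratio $\kappa:1$ **in both instances**.

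**Distributions and kernels.** Let $u(x)$ be the height of vertex $x$. Write $a(e)$ for the width of edge $e$, and let $a(x)=\sum_{e\ni x}a(e)$. Put $\phi_\beta(u)=e^{-(u-\beta)^2}$, $n=2U^2$ and $\beta_t=t/(2U)$. Define
$$\pi_t(x)\propto a(x)\,\phi_{\beta_t}(u(x)).$$
This is a geometric path, with $f_t=\pi_0\ell^{t/n}$ and $\ell(x)=e^{2Uu(x)}$. The observations available to an algorithm are functions of height alone.

The kernel $P_t$ proposes an incident edge with probability proportional to its width. It accepts the move from $x$ to $y$ with probability
$$\min\{1,\phi_{\beta_t}(u(y))/\phi_{\beta_t}(u(x))\}.$$
This is the Metropolis–Hastings kernel for $\pi_t$ with that proposal.

For each lane $i$, let $A_i(u)$ be the sum of the widths of its edges incident to height $u$. The mode $\pi_{t,i}$ is the distribution on that lane proportional to $A_i(u)\phi_{\beta_t}(u)$. Its weight is proportional to $\sum_uA_i(u)\phi_{\beta_t}(u)$.

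**Lemma A.1.** In each instance, the widths along each lane are first nonincreasing and then nondecreasing, and their maximum is at most $\bar B$ times their minimum. The total width over all lanes is nondecreasing in height and lies in $[1,3]$. The final total width in instance 1 is at least $1/4$ below that in instance 0.

*Proof.* All deficits lie in $[0,1/2]$, and each lane grows once. This bounds the ratio of widths within a lane by $2\rho=\bar B$. Crossings preserve the total width and growth increases it. By (4), it is at most $3$.

Consider the crossings between stages $j$ and $j+1$. Let $x(p,q)$ be the common deficit after crossing $(p,q)$. Let $x(p,0)$ be the incoming deficit of lane $(j,r+1-p)$, and set $x(0,q)=0$. Then
$$x(p,q)=\frac{\kappa\,x(p,q-1)+x(p-1,q)}{\kappa+1}.\tag{5}$$
Suppose that $x(p,0)$ is nondecreasing in $p$, as it is for $j=1$. We claim that
$$x(p,q-1)\ge x(p,q)\ge x(p-1,q).\tag{6}$$
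By (5), it suffices to compare the outer terms. This is immediate for $p=1$. For $p\ge2$, induction on $p+q$ gives
$$x(p,q-1)\ge x(p-1,q-1)\ge x(p-1,q),$$
where the first inequality is our supposition when $q=1$.

By (6), the outgoing deficits $x(r,q)$ of stage $j+1$ are nonincreasing in $q$. The next round takes these lanes in reverse order, so the supposition holds again. It also follows from (6) that a lane's deficit only increases before its growth event, and only decreases afterward. This proves the claim about the shape of the widths.

Finally, (5) expresses $x(r,q)$ as the expected boundary value of a walk that decreases $p$ with probability $1/(\kappa+1)$ and otherwise decreases $q$. The probability that it reaches $p=0$ first is at most
$$\zeta=\Pr\big[\mathrm{Bin}(2r-1,1/(\kappa+1))\ge r\big].$$
In setting (a), $\zeta=1/(2m+1)$. In setting (b), Hoeffding's inequality gives $\zeta\le\Pr[\mathrm{Bin}(2r,1/3)\ge r]\le e^{-r/9}$. In both cases, $\zeta\le1/(2m)$.

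The smallest deficit passed to stage $j+1$ is therefore at least $1-\zeta$ times the smallest incoming deficit of stage $j$. In instance 1, every lane of stage $m$ ends with deficit at least $\frac12(1-\zeta)^{m-1}\ge\frac14$. These lanes have final total nominal width $1$, which proves the last claim. ∎

### A.2 Regularity of the Paths

Let $p_\beta(u)\propto A_\star(u)\phi_\beta(u)$ be the height distribution on the reference lane. Define
$$\bar a_i(u)=\frac{A_i(u)}{A_\star(u)},\qquad s_i(\beta)=p_\beta(\bar a_i),\qquad R(\beta)=\sum_is_i(\beta).$$
Thus $\bar a_i(u)$ is the average width of the edges of lane $i$ incident to height $u$. We have $s_\star=1$, $1\le R\le3$, and
$$w_{t,i}=s_i(\beta_t)/R(\beta_t).\tag{7}$$

**Lemma A.2.** Both instances are $(2\bar BU^2,e)$-regular, with $B\le\bar B$ and $V\le4$.

*Proof.* The ratio $f_t/f_{t-1}=e^{u/U}$ lies in $[1,e]$. So do its averages under $\pi_{t-1}$ and under each mode. This gives both inequalities in (2).

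For (1), fix $t$ and abbreviate $\phi=\phi_{\beta_t}$. For an edge $e$ between heights $v$ and $v+1$, put $c(e)=a(e)\min\{\phi(v),\phi(v+1)\}$. With $Y=\sum_xa(x)\phi(u(x))$,
$$\mathcal E_t(g)=\frac1Y\sum_ec(e)(\nabla_eg)^2,$$
where $\nabla_eg$ is the difference of $g$ across $e$.

Let $u_0$ be an integer closest to $\beta_t$. If an edge $e$ of lane $i$ lies between heights $u$ and $u_0$, then unimodality of $\phi$ and Lemma A.1 give $A_i(u)\phi(u)\le2\bar Bc(e)$. Regard $g$ on this lane as a function of height. By Cauchy–Schwarz along the lane,
$$w_{t,i}\operatorname{Var}_{\pi_{t,i}}(g)\le\frac1Y\sum_uA_i(u)\phi(u)\big(g(u)-g(u_0)\big)^2\le\frac{2\bar BU^2}{Y}\sum_{e\in\text{lane }i}c(e)(\nabla_eg)^2 .\tag{8}$$
Each edge belongs to exactly one lane, so summing over $i$ proves (1).

We turn to the weights. The total width is nondecreasing in height, so
$$R'(\beta)=2\operatorname{Cov}_{p_\beta}\Big(u,\sum_i\bar a_i(u)\Big)\ge0 .$$

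Next, each $s_i$ is first nonincreasing and then nondecreasing. Otherwise, for some constant $c$, the function $s_i-c$ would take the signs $-,+,-$ at three increasing arguments. It has the same sign as the polynomial
$$\sum_u(\bar a_i(u)-c)A_\star(u)e^{-u^2}z^u,\qquad z=e^{2\beta}.$$
By Lemma A.1, the signs of the nonzero coefficients form blocks $+,-,+$, some possibly empty. Descartes' rule of signs bounds the number of positive roots by the number of sign changes. The values $-,+,-$ force two roots, so both outer blocks are nonempty. The polynomial is then positive near zero and near infinity. This forces four roots, a contradiction.

It follows that the product of all upward ratios of $s_i$ is at most $\max s_i/\min s_i\le\bar B$. Since $R$ is nondecreasing, (7) gives $B\le\bar B$. Since also $R\ge1$,
$$V=2\sum_{t,i}(w_{t,i}-w_{t-1,i})_+\le2\sum_{t,i}\big(s_i(\beta_t)-s_i(\beta_{t-1})\big)_+\le2\sum_j\rho b_j\le4 .$$
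∎

**Remark.** The Dirichlet form above is exactly the weighted sum of the Dirichlet forms of the lanes' own Metropolis–Hastings chains. By (8), each lane has Poincaré constant at most $C=2\bar BU^2$. Its smallest probability is at least $e^{-U^2}/(2\bar B(U+1))$. A finite reversible chain with Poincaré constant $C$ has log-Sobolev constant $O(C\log(1/\pi_{\min}))$ [5]. Each lane therefore has log-Sobolev constant $O(C(U^2+\log\bar B))$, as required by [10, Assumption 1].

### A.3 Proof of Theorem 3.1

**Lemma A.3.** The runs of a forward algorithm on the two instances can be coupled so that, with probability at least $0.998$, all observations agree and each particle is on lane $\star$ in one run exactly when it is in the other.

*Proof.* Give the algorithm the same internal randomness in both runs.

*Draws.* Let $S$ be the set of vertices of height at most $L$ that are not on a lane of stage 1. The widths incident to $S$ agree in the two instances, so the two initial distributions conditioned on $S$ are equal. In either instance,
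$$\pi_0(S^c)\le b_1+3p_0(u>L)\le b_1+6\sum_{u>L}e^{-u^2}\le b_1+e^{-2L}.$$
We couple each draw to give the same vertex of $S$, except with this probability. Otherwise we declare failure.

*Rare moves.* Consider a particle at level $t$, and write $\beta=\beta_t$. Call an accepted move *rare* if it goes up from a height $u\ge\beta+L$, or down from a height $u\le\beta-L$. By the acceptance rule, each move is rare with conditional probability at most $e^{-2L}$. We declare failure at the first rare move.

Let $u^*$ be the greatest height reached by a particle or by any particle from which it was copied, before the copying. Until failure, every particle satisfies
$$u^*\le\beta+L+1,\qquad u\ge u^*-2L-2 .\tag{9}$$
The first inequality holds after a draw and is preserved by moves that are not rare. It is preserved by level changes because a forward algorithm never decreases $\beta$. For the second inequality, only downward moves need checking. Such a move ends above $\beta-L-1\ge u^*-2L-2$.

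*Moves.* Call two distinct states *twins* if, for some crossing at height $c$, they lie on the two incoming lanes at a common height in $(c-D,c)$. We maintain that corresponding particles are either at the same vertex, or are twins below a crossing with $c\le u^*$.

Suppose first that they are at the same vertex, and that it is not a crossing. The proposal probabilities then agree in the two instances. Indeed, the ratio of the two incident widths is $1$ or $\rho$, and at an endpoint the proposal is forced.

At a crossing, total width is preserved. In both instances, the two upward edges are therefore proposed with probabilities
$$\frac{\kappa}{2(\kappa+1)}\qquad\text{and}\qquad\frac1{2(\kappa+1)},$$
and a downward edge is proposed with probability $1/2$. Couple upward proposals to be identical, and downward proposals to be identical or twins.

At twins, both lanes have constant width nearby, so up and down each have probability $1/2$. Propose the same direction in both runs. An upward move leads to twins or to the shared crossing vertex. By (9), an accepted downward move that is not rare ends at height at least $c-2L-2=c-D+1$. It therefore leads to twins.

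Acceptance probabilities depend only on heights and levels, so acceptances can be coupled exactly. The invariant is maintained until failure. It implies equal observations, and it preserves membership in lane $\star$, which has no crossings.

The probability of failure is at most $Nb_1+We^{-2L}\le0.002$. ∎

*Proof of Theorem 3.1.* Lemma A.2 gives the stated parameters, since $n=2U^2$ and $U\le k^2D$. We use superscripts for the two instances.

There are no events strictly within distance $D\ge11$ of either end of the lanes. Hence $R(0)$ and $R(U)$ are within $10^{-4}$ of the initial and final total widths. By (7), the target probability of lane $\star$ is $1/R(U)$. Lemma A.1 gives
$$\pi_n^{1}(\star)-\pi_n^{0}(\star)\ge\frac1{36}-2\cdot10^{-4}>0.027 .$$
By Lemma A.3, the algorithm's probabilities of returning a state on lane $\star$ differ by at most $0.002$. Its total variation error is therefore at least $0.0125$ on one instance.

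For the second claim, $Z_n=c_0R(U)/R(0)$, where $c_0$ depends only on the reference lane. Lemma A.1 and $b_1\le10^{-3}$ give
$$\frac{R^0(U)}{R^1(U)}\ge\frac{12}{11}-10^{-3},\qquad\frac{R^0(0)}{R^1(0)}\le1.002 .$$
Thus $Z_n^0/Z_n^1>1.08$, and no estimate is within relative error $1/100$ of both values. By the coupling, the two success probabilities sum to at most $1.002$. One of them is below $2/3$. ∎

### A.4 Proof of Lemma 3.1

The first two bounds follow by induction from (3). For the second, note that $\max_iw_{t,i}/w_{t-1,i}\ge1$.

For the third, whenever $\Lambda_{t-1}>\Lambda_t$, charge the step $t\to t-1$ to a mode $i$ attaining the inner maximum in (3). For that mode,
$$\frac{\Lambda_{t-1}}{\Lambda_t}\le\frac{w_{t,i}}{w_{t-1,i}},\qquad\Lambda_{t-1}\le\frac1{w_{t-1,i}} .\tag{10}$$
The product of the factors charged to any one mode is at most $B$. If some mode is never charged, then $\Lambda\le B^{k-1}$.

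Otherwise, let $t_i$ be the smallest $t$ for which the step $t+1\to t$ is charged to $i$. These indices are distinct. Put $s=\max_it_i$, and choose $j$ with $w_{s,j}\ge1/k$. The steps from level $t_j$ down to level $0$ are charged only to modes $i$ with $t_i<t_j$.

- If $t_j=s$, there are $k-1$ such modes, and (10) gives $\Lambda_{t_j}\le k$.
- If $t_j<s$, there are at most $k-2$ such modes. Also $w_{t_j,j}\ge w_{s,j}/B$, so (10) gives $\Lambda_{t_j}\le kB$.

In either case, $\Lambda\le kB^{k-1}$. ∎

### A.5 Proof of Theorem 3.2

We first show that the bound (3) survives one backward step, up to a small loss of mass.

**Lemma A.4.** Let $1\le t<n$ and $\theta\ge1$. If $0\le h\le\theta\Lambda_{t+1}$ and $\pi_{t+1}(h)\le1$, then
$$\pi_t\Big[\Big(K_t(G_{t+1}h)-(1+\tfrac1n)\theta\Lambda_t\Big)_+\Big]\le\frac{n\gamma C}{8eT}.$$

*Proof.* Put $c_i=w_{t+1,i}\,\pi_{t+1,i}(h)$. Then $\sum_ic_i\le1$, and (3) gives
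$$c_i\le\theta\min\{1,\Lambda_{t+1}w_{t+1,i}\}\le\theta\Lambda_tw_{t,i}.$$
Let $\bar h$ be the density of the reweighted mixture $\sum_ic_i\pi_{t,i}$ with respect to $\pi_t$. Then $\bar h\le\theta\Lambda_t$, and so $K_t\bar h\le\theta\Lambda_t$.

For a function $\psi$, write $m_i=\pi_{t,i}(\psi)$. Cauchy–Schwarz, followed by (2), $\Lambda_{t+1}\le\Lambda_t$ and (1), gives
$$
\begin{aligned}
\pi_t\big((G_{t+1}h-\bar h)\psi\big)
&=\sum_iw_{t+1,i}\,\pi_{t+1,i}\big(h(\psi-m_i)\big)\\
&\le\Big(\sum_ic_i\Big)^{1/2}\Big(\theta\Lambda_{t+1}\sum_iw_{t+1,i}\,\pi_{t+1,i}\big((\psi-m_i)^2\big)\Big)^{1/2}\\
&\le\big(\theta\Lambda_t\gamma C\,\mathcal E_t(\psi)\big)^{1/2}.
\end{aligned}
$$

Let $\xi=K_t(G_{t+1}h-\bar h)$, and take $\psi=K_t\xi$. By reversibility, the left side equals $\pi_t(\xi^2)$. The spectral theorem and $\sup_{\lambda\ge0}\lambda e^{-2T\lambda}=1/(2eT)$ give $\mathcal E_t(K_t\xi)\le\pi_t(\xi^2)/(2eT)$. Therefore
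$$\pi_t(\xi^2)\le\frac{\theta\Lambda_t\gamma C}{2eT}.$$
The quantity in the lemma is at most $\pi_t[(\xi-\theta\Lambda_t/n)_+]$. The result follows from $(x-a)_+\le x^2/(4a)$ for $a>0$. ∎

*Proof of Theorem 3.2.* Fix $g$ with values in $[0,1]$. Set $\lambda_t=(1+1/n)^{n-t}\Lambda_t$, and define backward
$$g_n=g,\qquad h_t=\min\{K_tg_t,\lambda_t\},\qquad g_{t-1}=G_th_t .$$
By induction, $\pi_t(g_t)\le1$ and $0\le g_t\le e\gamma\Lambda$. There is no clipping at level $n$. Lemma A.4 applies at every other level, so
$$\sum_{t=1}^n\pi_t(K_tg_t-h_t)\le\frac{n^2\gamma C}{8eT}.\tag{11}$$

Let $\nu_t=(\widehat Z_t/Z_t)\eta_t$, and let $\mathcal F_t$ be the history through level $t$. The total mass $S_t=\nu_t(1)=\nu_{t-1}(G_t)$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the particles at level $t$ are independent and identically distributed, and
$$\mathbb E[\nu_t(\psi)\mid\mathcal F_{t-1}]=\nu_{t-1}(G_tK_t\psi).$$
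It follows that $\mathbb E\nu_t=\pi_t$ and $\mathbb ES_t=1$.

Put $M_t=\nu_t(g_t)$ and $\Delta_0=M_0-\mathbb EM_0$. For $t\ge1$, define
$$\Delta_t=M_t-\mathbb E[M_t\mid\mathcal F_{t-1}],\qquad H_t=\mathbb E[M_t\mid\mathcal F_{t-1}]-M_{t-1}.$$
Then
$$\nu_n(g)-\pi_n(g)=\sum_{t=0}^n\Delta_t+\sum_{t=1}^n(H_t-\mathbb EH_t).\tag{12}$$

The term $H_t=\nu_{t-1}(G_t(K_tg_t-h_t))$ is nonnegative, with mean $\pi_t(K_tg_t-h_t)$. By (11), the second sum in (12) has expected absolute value at most $n^2\gamma C/(4eT)$.

For the first sum, conditional independence and $g_t^2\le e\gamma\Lambda g_t$ give
$$\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\le\frac{e\gamma\Lambda}{N}\,S_t\,\mathbb E[M_t\mid\mathcal F_{t-1}].$$
By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E|\Delta_t|\le\sqrt{\frac{e\gamma\Lambda}{N}\,\mathbb ES_t\,\mathbb EM_t}\le\sqrt{\frac{e\gamma\Lambda}{N}}.$$
The same bound holds for $t=0$. Hence $\mathbb E|\nu_n(g)-\pi_n(g)|\le\varepsilon_0$.

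Taking $g=1$ proves the claim about $\widehat Z_n$. The claim about $\eta_n$ follows from
$$\eta_n(g)-\pi_n(g)=\big(\nu_n(g)-\pi_n(g)\big)+\eta_n(g)\big(1-\nu_n(1)\big).$$
With the stated $T$ and $N$, we have $2\varepsilon_0\le\big(1/(2e)+2\sqrt{e/20}\big)\varepsilon<\varepsilon$. Taking $g$ to be an indicator gives the total variation bound. ∎

### A.6 Proof of Theorem 3.3

**Spectral gap.** Fix $\tau\le n$, and suppose that $q_t=Z_t/\widehat Z_t\in[1/2,2]$ for all $t\le\tau$. With $Q=\sum_tq_t$, the stationary distribution is $\Pi_\tau(t,x)=q_t\pi_t(x)/Q$.

Let $g=(g_0,\dots,g_\tau)$ be a function on levels and states. Subtract a constant so that $\pi_0(g_0)=0$. Define
$$J_s=\int(g_s-g_{s-1})^2\,d(\pi_s\wedge\pi_{s-1}),\qquad\mathcal D=\pi_0(g_0^2)+\sum_{s=1}^\tau\big(\mathcal E_s(g_s)+J_s\big),$$
where $\wedge$ is the minimum of measures. The Dirichlet form of the tempering chain at $g$ is at least $\mathcal D/(6Q)$.

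Put $m_{s,i}=\pi_{s,i}(g_s)$ and $v_s=\sum_iw_{s,i}\operatorname{Var}_{\pi_{s,i}}(g_s)$. By (1) and $v_0\le\pi_0(g_0^2)$, we have $\sum_s v_s+\sum_sJ_s\le C\mathcal D$. By (2),
$$(m_{s,i}-m_{s-1,i})^2\le2\pi_{s,i}\big((g_s-g_{s-1})^2\big)+2\gamma\operatorname{Var}_{\pi_{s-1,i}}(g_{s-1}).$$
For $1\le s\le t$, we also have
$$w_{t,i}\le B\min\{w_{s,i},w_{s-1,i}\},\qquad\sum_i\min\{w_{s,i},w_{s-1,i}\}\,\pi_{s,i}\le\gamma\,(\pi_s\wedge\pi_{s-1}).$$
Consequently,
$$\sum_iw_{t,i}(m_{s,i}-m_{s-1,i})^2\le2B\gamma(J_s+v_{s-1}).$$
Also $\sum_iw_{t,i}m_{0,i}^2\le B\pi_0(g_0^2)$. Telescoping over $s$ and applying Cauchy–Schwarz gives
$$\sum_iw_{t,i}m_{t,i}^2\le3(n+1)B\gamma C\,\mathcal D .$$
Adding $v_t$ and summing over $t$, we obtain
$$\operatorname{Var}_{\Pi_\tau}(g)\le\frac2Q\sum_t\pi_t(g_t^2)\le\frac{8(n+1)^2B\gamma C}{Q}\,\mathcal D .$$
The relaxation time is therefore at most $t_{\rm rel}=48(n+1)^2B\gamma C$.

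The initial distribution has density at most $4(n+1)$ with respect to $\Pi_\tau$. After time $s$, the chain is thus within $\sqrt{n+1}\,e^{-s/t_{\rm rel}}$ of $\Pi_\tau$ in total variation.

**Estimating the normalizing constants.** Suppose first that the runs return exact samples from $\Pi_\tau$. Each lies at level $\tau$ with probability at least $1/(4(n+1))$, and then has law $\pi_\tau$. Under this law, $G_{\tau+1}$ has mean $1$ and lies in $[0,\gamma]$.

By Chernoff bounds,
$$M=O\big(\gamma n^3\varepsilon^{-2}\log(2n/\varepsilon)\big)$$
runs suffice to estimate $Z_{\tau+1}/Z_\tau$ within a factor $e^{\pm\varepsilon/(2n)}$, with failure probability at most $\varepsilon/(2(n+1))$. At the last stage, they yield a state at level $n$ with the same guarantee.

If no stage fails, induction gives $|\ln(\widehat Z_t/Z_t)|\le t\varepsilon/(2n)$. This maintains the supposition on $q_t$ and gives $|\widehat Z_n/Z_n-1|\le\varepsilon$. The returned state then has law $\pi_n$.

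Now run each copy for time $O(t_{\rm rel}\log(2nM/\varepsilon))$. As long as the supposition holds, each copy can be coupled to an exact sample with failure probability at most $\varepsilon/(2(n+1)M)$. A union bound makes the total failure probability at most $\varepsilon$. Multiplying the run length by the $(n+1)M$ runs gives the stated cost. ∎
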